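\documentclass{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}[dfn]{Remark}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bf A Density of States of a Correlated Random Matrix that No Bounded Variance Profile Produces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether every limiting eigenvalue distribution of centered Hermitian random matrices with fast correlation decay is also a limiting distribution of Wigner-type matrices, i.e.\ matrices with independent centered entries of variance $O(1/N)$. The answer is no. We construct a Gaussian ensemble, correlated only inside $2\times2$ blocks, whose limit law does not come from any bounded variance profile. This law has infinitely many bands, which accumulate at zero. For the proof we show that, for uniformly bounded variance profiles, every regular scaling limit at a right edge away from zero is described by finitely many quadratic equations coupled by a Markov generator. No lower bound on the variances is assumed. The Matrix Dyson Equation has an edge limit for which this generator would need a negative rate.
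\end{abstract}

\section{Introduction}

The eigenvalues of a large Wigner matrix follow the semicircle law. If the entries stay independent and centered but have different variances, bounded by $C/N$, many other laws appear. Such matrices are called Wigner-type. Their limit laws are obtained from the vector Dyson equation
\begin{equation}\label{eq:QVE}
-m_x(z)^{-1}=z+\int_0^1S_{xy}\,m_y(z)\,\mathrm{d}y,\qquad x\in[0,1],
\end{equation}
where $z$ and $m_x(z)$ lie in the upper half plane $\mathbb{H}$ and the variance profile $S$ is a bounded symmetric nonnegative function.

For a centered random matrix $H$ with correlated entries, this role is played by the Matrix Dyson Equation (MDE)
\begin{equation}\label{eq:MDE}
-M(z)^{-1}=z+\cS(M(z)),\qquad \cS(R)=\mathbb{E}HRH.
\end{equation}
It has a unique solution with $\mathrm{Im}\,M(z)>0$ \cite{HRS}, and $\frac1N\Tr M(z)$ describes the spectrum of $H$ when the correlations decay fast \cite{AEKstab, Dubova}. The solutions of both equations have Laurent series indexed by ordered trees, see \cite{EM} for (\ref{eq:QVE}) and Dubova \cite{Dubova} for (\ref{eq:MDE}). In the first case the value of a tree is a function of $x$. In the second case it is a matrix, and the values of different trees need not commute. However, the density of states only sees traces, summed over all trees of a given size. This suggests the following question.
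\begin{center}
\emph{Do correlations produce any limit law that independent entries do not?}
\end{center}

Earlier results do not separate the two classes. For translation invariant correlations with fast decay, the Fourier transform reduces the problem to (\ref{eq:QVE}), so no new law appears \cite{KP, AZ, BMP, AEKgauss}. Under flatness and boundedness assumptions, the two equations have the same singularities, namely square root edges and cubic root cusps \cite{AEKqve, AltEK}. The exponents at the origin found for matrix semicircles in \cite{Kargin} also occur for variance profiles \cite{KR}. To our knowledge, the question itself has not been considered.

In this paper we show that new laws do appear. In the first part we study (\ref{eq:QVE}) near a spectral edge, for a sequence of profiles with a common upper bound and no lower bound. Such profiles may be nearly reducible, so the theory of \cite{AEKqve} does not apply uniformly, and the edge need not look like a square root. We prove that a scaling limit which approaches a square root fast enough at infinity is given by a finite system of quadratic equations (see Theorem \ref{thm:edge}). A related equation was derived for one particular weakly coupled profile in the physics paper \cite{PB}.

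In the second part we compute the edge limit of an explicit Gaussian block matrix. It is the inverse function of
\begin{equation}\label{eq:Q}
Q(\omega)=\omega^2+\frac1{\omega^2}+\frac1{(\omega+1)^2}.
\end{equation}
Two anticommuting matrices enter the computation, and for this reason $Q$ has no cross term $\frac{1}{\omega(\omega+1)}$. We show that a system of scalar equations could cancel this term only by using a negative coupling. Placing such blocks on infinitely many scales, we get one ensemble whose limit law differs from that of every Wigner-type ensemble (see Theorem \ref{thm:main}).

The operator $|m|S|m|$ and the $L^2$ bound on $m$ used below are taken from \cite{AEKqve}. We also use two standard tools for reversible Markov chains, the Doob transform and the reduction of an electrical network to a subset of its nodes.

\section{Main results}

\subsection{Limit laws of Wigner-type matrices}

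We consider Hermitian random matrices $H=\frac1{\sqrt N}W$, where $W=(w_{xy})_{x,y=1}^N$ has centered entries. The empirical distribution of the eigenvalues of $H$ is denoted by $L^{(N)}$. The Stieltjes transform of a measure $\rho$ is $s_\rho(z)=\int(t-z)^{-1}\rho(\mathrm{d}t)$. For a function $f$ on $[0,1]$ we write $\langle f\rangle=\int_0^1f_x\,\mathrm{d}x$.

We call an ensemble \textit{Wigner-type} if its entries are independent up to symmetry and
\begin{enumerate}
\item[(A)] for every $k$ the moments $\mathbb{E}|w_{xy}|^k$ are bounded uniformly in $x$, $y$ and $N$.
\end{enumerate}

Let $S:[0,1]^2\to[0,C]$ be symmetric and measurable. By \cite[Theorem 2.1]{AEKqve}, equation (\ref{eq:QVE}) has a unique bounded solution with values in $\mathbb{H}$, and
\begin{equation}\label{eq:basic}
m_x(z)=\int\frac{v_x(\mathrm{d}t)}{t-z},\qquad \|m(z)\|_2\le\frac2{|z|},
\end{equation}
where $v_x$ are probability measures on $[-2\sqrt C,2\sqrt C]$. Put $\rho_S=\int_0^1v_x\,\mathrm{d}x$. Let $\cW_C$ be the set of the measures $\rho_S$ for all such $S$.

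The profiles bounded by $C$ form a compact space in the cut metric \cite{LS}. The moments of $\rho_S$ are continuous in this metric, and if the variance profiles of a Wigner-type ensemble converge to $S$, then $L^{(N)}\to\rho_S$ almost surely \cite[Theorems 3.2 and 3.4]{Zhu}. Hence $\cW_C$ is weakly compact. It contains every subsequential limit of $\mathbb{E}L^{(N)}$, for every Wigner-type ensemble with $\mathbb{E}|w_{xy}|^2\le C$.

\subsection{Values of the trees}

The correlated ensembles of \cite{Dubova} satisfy (A) and
\begin{enumerate}
\item[(B)] for some $c,l>0$,
\[
|\mathbb{E}w_{xy}w_{zt}|\le c\,e^{-\frac1l\min\{|x-z|+|y-t|,\ |x-t|+|y-z|\}},
\]
and each higher cumulant is bounded by the product of the absolute covariances along a minimal spanning tree for this distance.
\end{enumerate}
The condition on higher cumulants is trivial for Gaussian matrices. By \cite[Theorem 2.2]{Dubova}, assumptions (A) and (B) imply
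\begin{equation}\label{eq:global}
\mathbb{E}s_{L^{(N)}}(z)-\tfrac1N\Tr M(z)\to0,\qquad z\in\mathbb{H}.
\end{equation}
For large $|z|$ one has $M(z)=-\sum_\Gamma\val(\Gamma)z^{-2|E(\Gamma)|-1}$, where the sum runs over rooted ordered trees. The one-vertex tree has value $I$. If $\Gamma_1,\ldots,\Gamma_j$ are the subtrees at the children of the root of $\Gamma$, taken in order, then
\begin{equation}\label{eq:val}
\val(\Gamma)=\cS(\val(\Gamma_1))\cdots\cS(\val(\Gamma_j)).
\end{equation}
The next elementary statement is the general form of the Fourier reduction mentioned in the introduction.

\begin{prp}\label{prp:commute}
Suppose that (A) and (B) hold and that for each $N$ the matrices $\val(\Gamma)$ commute with each other. Then every subsequential limit of $\mathbb{E}L^{(N)}$ belongs to $\cW_C$, where $C$ depends only on $c$ and $l$.
\end{prp}

\subsection{Edge limits}

\begin{dfn}\label{dfn:edge}
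A function $\theta$ is an \textit{edge limit} of probability measures $\rho_n$ if there are $d>0$, $E_n\ge d$ and positive $\kappa_n\to0$ such that $\rho_n$ vanishes on $(E_n-\kappa_n,E_n+d)$ and
\[
\theta_n(\zeta):=\frac{s_{\rho_n}(E_n+\kappa_n\zeta)-s_{\rho_n}(E_n)}{\sqrt{\kappa_n}}\to\theta(\zeta)
\]
locally uniformly on $\mathbb{C}\setminus(-\infty,-1]$. The edge limit is \textit{regular} if for large $\zeta>0$ it is a convergent Laurent series in $\zeta^{-1/2}$ of the form
\begin{equation}\label{eq:regular}
\theta(\zeta)=A\zeta^{1/2}+B+B'\zeta^{-1/2}+O(\zeta^{-3/2}),\qquad A>0.
\end{equation}
\end{dfn}

Note that (\ref{eq:regular}) has no term $\zeta^{-1}$.

\begin{thm}\label{thm:edge}
Fix $C>0$ and let $\theta$ be a regular edge limit of measures $\rho_n\in\cW_C$. Then there are a finite probability vector $(p_i)$ with positive entries, real numbers $h_i$ and rates $q_{ij}\ge0$ with $p_iq_{ij}=p_jq_{ji}$, such that for large $\zeta>0$
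\[
\theta(\zeta)=A\sum_ip_i\vartheta_i(\zeta)+B,
\]
where the analytic functions $\vartheta_i(\zeta)=\sqrt\zeta+o(1)$ solve the system
\begin{equation}\label{eq:system}
\vartheta_i^2+\sum_{j\ne i}q_{ij}(\vartheta_i-\vartheta_j)+h_i=\zeta.
\end{equation}
\end{thm}

A single equation gives the usual square root edge. The theorem is proved in Section \ref{sec:edge}.

\subsection{Random matrices with correlations inside $2\times2$ blocks}\label{subsec:model}

For $0<\eps\le\frac14$ put
\[
\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
T=\left(I-\eps^2(\sigma_1+\sigma_3)\right)^{-1}.
\]
Let $X_1$ and $X_2$ be jointly Gaussian $n\times4n$ matrices, both real or both complex, with centered entries of variance $\frac1n$. The pairs $((X_1)_{ij},(X_2)_{ij})$ are independent, and the two entries in a pair have correlation $1-\frac32\eps$. Define
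\[
Y=(T^{1/2}\otimes I_n)\begin{pmatrix}X_1&0\\0&X_2\end{pmatrix},\qquad
H_{\eps,n}=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}.
\]
The matrix $H_{\eps,n}$ has size $10n$. We order its indices so that corresponding rows of $X_1$ and $X_2$ are adjacent, and likewise for the columns. Then its $2\times2$ blocks are independent up to symmetry, so (A) and (B) hold with constants independent of $\eps$. We will see that $H_{\eps,n}$ has a limit law $\mu_\eps$ as $n\to\infty$. Let $\mu_{\eps,\lambda}$ be the image of $\mu_\eps$ under $t\mapsto\lambda t$.

\begin{thm}\label{thm:local}
For any $C,p,\lambda,d>0$ there is $\eps_0=\eps_0(C,p,\lambda,d)\in(0,\frac14]$ such that for $0<\eps<\eps_0$ no measure in $\cW_C$ coincides with $p\,\mu_{\eps,\lambda}$ on the interval $(3\lambda-d,3\lambda+d)$.
\end{thm}

In particular, for each $C$ we have $\mu_\eps\notin\cW_C$ if $\eps$ is small. Since the obstruction is local, one ensemble can handle all $C$ at once.

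\begin{thm}\label{thm:main}
In both the real symmetric and the complex Hermitian class there is a centered Gaussian ensemble with the following properties.
\begin{itemize}
\item We have $\mathbb{E}|w_{xy}|^2\le3$, and the $2\times2$ blocks of $W$ are independent up to symmetry. In particular, (A) and (B) hold.
\item The measures $L^{(N)}$ converge weakly almost surely to a compactly supported measure $\mu$.
\item No measure in $\bigcup_{C>0}\cW_C$ coincides with $\mu$ on a neighbourhood of zero. Hence $\mu$ is not the limit law of any Wigner-type ensemble, even along a subsequence.
\end{itemize}
\end{thm}

Proposition \ref{prp:commute} and Theorems \ref{thm:local} and \ref{thm:main} are proved in Section \ref{sec:correlated}.

\begin{rem}
The number $\eps_0$ comes from a compactness argument and is not explicit. The ensemble of Theorem \ref{thm:main} is not flat, and $\mu$ has infinitely many bands. We do not know whether a model with finitely many kinds of blocks can have a law outside every $\cW_C$. The bound on the variances, which is part of (A), is essential in our proof. We make no claim about independent entries with unbounded variances.
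\end{rem}

\section{Edge limits of the vector Dyson equation}\label{sec:edge}

In this section we work under the assumptions of Theorem \ref{thm:edge}. We first rewrite (\ref{eq:QVE}) as an equation on an electrical network. Then we show that its nonlinearity becomes quadratic in the limit, and that the network reduces to finitely many nodes.

\subsection{Notation}

Choose profiles $S=S_n\le C$ with $\rho_n=\rho_{S_n}$. We usually omit the index $n$. The letter $K$ denotes constants depending only on $C$, $d$ and $\theta$. Below $R\ge1$ is a fixed number and $0\le\zeta\le R$. All estimates hold for $n$ large enough depending on $R$, but $K$ does not depend on $R$. In particular, we assume $\kappa R\le d/2$.

After discarding a null set of $x$, all the measures $v_x$ vanish on the gap $(E-\kappa,E+d)$. Hence $m_x$ and $g_x:=z+(Sm)_x$ are analytic and real on the gap, and $g_xm_x=-1$. At each point of the gap the functions $m$, $1/m$, $m'$ and $1/m'$ are bounded in $x$, with bounds that may depend on $n$, and
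\begin{equation}\label{eq:derivative}
\frac{m'}{m^2}=g'=1+Sm'\ge1.
\end{equation}
The sign of $m_x$ is constant on the gap. We call $x$ \textit{lower} if $m_x<0$ there and \textit{upper} otherwise.

With $m$ and $m'$ evaluated at $E$, define
\begin{gather*}
\tau=-\kappa\frac{m'}m,\qquad\beta=\sqrt\kappa\,m',\qquad
\pi=\sqrt\kappa\,\frac{m'^2}{m^2}=\kappa^{-3/2}\tau^2,\qquad\alpha=\pi\tau,\\
c_{xy}=\sqrt\kappa\,m_x'S_{xy}m_y'.
\end{gather*}
Thus $\tau$ and $\alpha$ are positive exactly at the lower points. We write $\alpha_\pm$ for the positive and negative parts of $\alpha$, and $\pi(U)=\langle\pi\one_U\rangle$, and similarly for the other weights. By (\ref{eq:derivative}), $\pi_x=\beta_x+\int c_{xy}\,\mathrm{d}y$. Introduce the symmetric operator
\[
(\cL f)_x=\beta_xf_x+\int c_{xy}(f_x-f_y)\,\mathrm{d}y
\]
and the form $\cE(f_1,f_2)=\langle f_1\cL f_2\rangle$. The \textit{energy} of $f$ is
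\[
\cE(f):=\cE(f,f)=\langle\beta f^2\rangle+\frac12\iint c_{xy}(f_x-f_y)^2\,\mathrm{d}x\,\mathrm{d}y.
\]

The normalized increments of the solution are
\begin{equation}\label{eq:Theta}
\Theta_x(\zeta):=\frac{m_x(E+\kappa\zeta)-m_x(E)}{\kappa m_x'(E)}=\int\frac{\zeta}{1+\xi\zeta}\,\nu_x(\mathrm{d}\xi).
\end{equation}
Here $\nu_x$ is the image of the probability measure $v_x(\mathrm{d}t)/(m_x'(E)(t-E)^2)$ under $t\mapsto\xi=\kappa/(E-t)$. It is supported on $[-\kappa/d,1]$, and we denote its mean by $\bar\xi_x$. Therefore
\begin{equation}\label{eq:Theta-bounds}
\frac\zeta{1+\zeta}\le\Theta_x(\zeta)\le2\zeta,\qquad\langle\beta\Theta(\zeta)\rangle=\theta_n(\zeta).
\end{equation}
Notice that
\begin{equation}\label{eq:ratio}
1-\tau\Theta(\zeta)=\frac{m(E+\kappa\zeta)}{m(E)}>0.
\end{equation}
Taking $\zeta=1$, we get $\tau\le2$.

Put $\tilde\Theta=\Theta/(1-\tau\Theta)$. We subtract (\ref{eq:QVE}) at $E$ from (\ref{eq:QVE}) at $E+\kappa\zeta$ and multiply by $m_x'(E)/\sqrt\kappa$. This gives
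\[
\pi_x\tilde\Theta_x=\beta_x\zeta+\int c_{xy}\Theta_y\,\mathrm{d}y.
\]
Hence $0\le\tilde\Theta\le2\zeta$. Since $\tilde\Theta=\Theta+\tau\Theta\tilde\Theta$, we arrive at the exact equation
\begin{equation}\label{eq:network}
\cL\Theta+\alpha\Theta\tilde\Theta=\beta\zeta.
\end{equation}
Its coefficients of $\zeta$ and $\zeta^2$ read
\begin{equation}\label{eq:coefficients}
\cL1=\beta,\qquad\cL\bar\xi=\alpha.
\end{equation}

\subsection{A priori estimates}

\begin{lem}\label{lem:apriori}
If $x$ is upper, then $|m_x'/m_x|\le K\kappa^{-1/2}$ on $[E,E+\kappa R]$. Moreover, $\alpha_-\le K\beta$, and
\[
\langle\beta\rangle+\langle|\alpha|\rangle+\cE(\bar\xi)+\sup_{0\le\zeta\le1}\cE(\Theta(\zeta))\le K.
\]
\end{lem}

\begin{proof}
The function $\theta'$ is bounded on $[0,\infty)$. Hence $\sqrt\kappa\langle m'\rangle=\theta_n'\le K$ on the given interval. In particular, $\langle\beta\rangle\le K$, and $g'\le1+C\langle m'\rangle\le K\kappa^{-1/2}$.

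For upper $x$, the function $g_x$ is negative on the whole gap and $g_x'\ge1$. Hence $|m_x|=1/|g_x|\le2/d$ on $[E,E+d/2]$. Since $m'/m=mg'$, the first claim follows. Since $|\alpha|=\beta\kappa|m|g'^2$, we also get $\alpha_-\le K\beta$.

By (\ref{eq:coefficients}), $\langle\alpha\rangle=\cE(1,\bar\xi)=\langle\beta\bar\xi\rangle\le K$. Thus $\langle|\alpha|\rangle=\langle\alpha\rangle+2\langle\alpha_-\rangle\le K$, and $\cE(\bar\xi)=\langle\alpha\bar\xi\rangle\le K$. The last bound follows by testing (\ref{eq:network}) against $\Theta$.
\end{proof}

\begin{lem}\label{lem:few}
There is an integer $k$, depending only on $C$ and $d$, with the following property. Among any $k$ bounded real functions with disjoint supports there is one, say $f$, such that $\langle\pi f^2\rangle\le2\cE(f)$.
\end{lem}

\begin{proof}
Let $\hat F$ be the operator with the kernel $c_{xy}/\sqrt{\pi_x\pi_y}=|m_x|S_{xy}|m_y|$. By (\ref{eq:basic}), its Hilbert--Schmidt norm is at most $C\|m\|_2^2\le4C/d^2$. For $e=\sqrt\pi f$ we have $\cE(f)=\langle e(1-\hat F)e\rangle$. If the claim fails, we get $k$ orthonormal functions $e$ with $\langle e\hat Fe\rangle>\frac12$. This is impossible when $k/4>(4C/d^2)^2$.
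\end{proof}

\subsection{The nonlinearity becomes quadratic}

We want to replace $\tilde\Theta$ by $\Theta$ in (\ref{eq:network}). The difficulty is that $m$ is not bounded uniformly in $n$. The estimates above allow $\tau$ to be of order one on a set of measure $\kappa^{3/2}$, and such a set would contribute to the limit. We exclude it using the regularity of $\theta$.

Put $u=\Theta(R)$. Define $\Lambda=-\log(1-\tau u)$ at the lower points and $\Lambda=0$ at the upper points.

\begin{lem}\label{lem:fourth}
We have $\langle\Lambda^4\rangle\le K\kappa^{3/2}$. Consequently, for any $t>0$,
\begin{equation}\label{eq:fourth}
\langle\pi\tau_+^2u^4\rangle\le K,\qquad\pi(\{\Lambda>t\})\le Kt^{-4}.
\end{equation}
\end{lem}

\begin{proof}
Introduce the expression
\[
D[f]=\frac{f'''}6-\frac{f''^2}{2f'},
\]
which vanishes for $f=A\sqrt{\zeta+b}+B$. By (\ref{eq:regular}), $\theta$ differs from such a function by a Laurent series of order $\zeta^{-3/2}$. Also $\theta'>0$ on $[0,\infty)$, because $\theta$ is real there and maps $\mathbb{H}$ to itself. Hence $|D[\theta]|\le K(1+\zeta)^{-9/2}$ on $[0,\infty)$. For large $n$ the same bound holds for $D[\theta_n]$ on $[0,R]$.

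Now evaluate all functions at $E+\kappa\zeta$. Put $\phi=m'/m$ and $w=m''/(2m)$, and let $F$ be the self-adjoint operator with the kernel $m_xS_{xy}m_y$. Equation (\ref{eq:derivative}) and its derivative give
\[
(1-F)\phi=m,\qquad(1-F)w=\phi^2.
\]
Since $|m|S(|m||\phi|)=(1-1/g')|\phi|$, the Schur test gives $\|F\|<1$. Using the symmetry of $F$ and the identity $\phi'=2w-\phi^2$, we obtain
\[
\langle m'\rangle=\langle m\phi\rangle,\qquad
\langle m''\rangle=2\langle mw\rangle=2\langle\phi^3\rangle,\qquad
\langle m'''\rangle=12\langle\phi^2w\rangle-6\langle\phi^4\rangle.
\]
Let $\gamma=\langle m''\rangle/(2\langle m'\rangle)$ and $\psi=\phi^2-\gamma m$. Then $(1-F)^{-1}\psi=w-\gamma\phi$, and the three identities yield
\begin{equation}\label{eq:D}
D[\langle m\rangle]=2\langle\psi(1-F)^{-1}\psi\rangle-\langle\phi^4\rangle\ge2\langle\psi(1+F)\psi\rangle-\langle\phi^4\rangle.
\end{equation}

Write $\psi=f+e$, where $f=\phi^2\one_{\rm lower}$ and $e=\phi^2\one_{\rm upper}-\gamma m$. The distance from $E+\kappa\zeta$ to the support of $\rho_n$ is at least $\kappa$, so $|\gamma|\le1/\kappa$. By Lemma \ref{lem:apriori} and (\ref{eq:basic}), both $\|e\|_2$ and $\|\phi^2\one_{\rm upper}\|_2$ are at most $K/\kappa$. The kernel of $F$ is nonnegative between lower points, so $\langle fFf\rangle\ge0$. Since $0\le1+F\le2$, inequality (\ref{eq:D}) implies
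\[
D[\langle m\rangle]\ge\|f\|_2^2-8\|f\|_2\|e\|_2-K\kappa^{-2}\ge\tfrac12\|f\|_2^2-K\kappa^{-2}.
\]
The LHS equals $\kappa^{-5/2}D[\theta_n](\zeta)$. Therefore, for large $n$,
\[
\|\phi(E+\kappa\zeta)\one_{\rm lower}\|_4\le K\kappa^{-5/8}(1+\zeta)^{-9/8},\qquad0\le\zeta\le R.
\]
By (\ref{eq:ratio}), $\Lambda=\kappa\int_0^R|\phi(E+\kappa\zeta)|\one_{\rm lower}\,\mathrm{d}\zeta$. As $9/8>1$, Minkowski's inequality gives $\|\Lambda\|_4\le K\kappa^{3/8}$ with $K$ independent of $R$. Finally, (\ref{eq:fourth}) follows from $\pi=\kappa^{-3/2}\tau^2$, $\tau_+u\le\Lambda$ and $\tau\le2$.
\end{proof}

\begin{lem}\label{lem:quadratic}
We have $\langle|\alpha\tau|\rangle=\langle\pi\tau^2\rangle\to0$ as $n\to\infty$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:apriori}, $\langle|\alpha|\rangle\le K$ and $-K\sqrt\kappa\le\tau\le2$. So it is enough to prove that $\alpha_+(\{\tau>\delta\})\to0$ for each $\delta>0$. By (\ref{eq:ratio}), $u<1/\delta$ on this set, whatever $R$ is. We will construct a function of small energy which equals one there.

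\textit{Step 1: energy of a cutoff.} For $1\le b\le R/3$ let $\chi^b=\min\{1,(2-u/b)_+\}$. We claim that for any $t>0$
\begin{equation}\label{eq:cutoff}
\cE(\chi^b)\le\frac{e^t}b\langle\alpha_+u^2\one_{u\le2b}\rangle+Kt^{-4}.
\end{equation}
Put $\chi=\chi^b$ and $G=\{\Lambda\le t\}$. Equation (\ref{eq:network}) at $\zeta=R$ reads
\[
\alpha_xu_x\tilde\Theta_x(R)=\beta_x(R-u_x)+\int c_{xy}(u_y-u_x)\,\mathrm{d}y.
\]
Multiply it by $\chi_x$ and integrate over $x\in G$. At the lower points $\tilde\Theta(R)=ue^\Lambda$, so the LHS is at most $e^t\langle\alpha_+u^2\one_{u\le2b}\rangle$. On the RHS we use $R-u\ge b$ on the support of $\chi$. For $y\in G$ we symmetrize and use
\[
(\chi_x-\chi_y)(u_y-u_x)\ge b(\chi_x-\chi_y)^2.
\]
For $y\notin G$ we use $\chi_x(u_y-u_x)\ge-2b$. Thus the RHS is at least
\[
b\left(\langle\beta\chi^2\one_G\rangle+\frac12\iint_{G\times G}c_{xy}(\chi_x-\chi_y)^2\,\mathrm{d}x\,\mathrm{d}y\right)-2b\,\pi(G^c).
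\]
The expression in parentheses is at least $\cE(\chi)-\pi(G^c)$. Together with (\ref{eq:fourth}) this proves (\ref{eq:cutoff}). Taking $t=1$, we get the rough bound
\begin{equation}\label{eq:rough}
\cE(\chi^b)\le Kb.
\end{equation}

\textit{Step 2: choice of the level.} Fix $a\ge\max\{2,1/\delta\}$ and let $k$ be as in Lemma \ref{lem:few}. Define $a_1=a$, $b_j=a_j^3$, $a_{j+1}=8b_j$, and take $R=6b_k$. The functions $f_j=\chi^{2b_j}-\chi^{a_j/2}$, $1\le j\le k$, have disjoint supports, and $f_j=1$ on $U_j=\{a_j\le u\le2b_j\}$. By Lemma \ref{lem:few} and (\ref{eq:rough}), there is $j$, possibly depending on $n$, with $\pi(U_j)\le Kb_j$. The Cauchy--Schwarz inequality and (\ref{eq:fourth}) give
\[
\langle\alpha_+u^2\one_{u\le2b_j}\rangle\le a_j^2\langle\alpha_+\rangle+\pi(U_j)^{1/2}\langle\pi\tau_+^2u^4\rangle^{1/2}\le Ka_j^2.
\]
Hence, by (\ref{eq:cutoff}), the function $\chi=\chi^{b_j}$ satisfies $\cE(\chi)\le K(e^t/a+t^{-4})$.

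\textit{Step 3: conclusion.} We have $\chi=1$ on $\{\tau>\delta\}$. Using (\ref{eq:coefficients}) and Lemma \ref{lem:apriori}, we obtain
\[
\alpha_+(\{\tau>\delta\})\le\langle\alpha\chi\rangle+K\langle\beta\chi\rangle=\cE(\chi,\bar\xi)+K\cE(\chi,1)\le K\cE(\chi)^{1/2}.
\]
The constants do not depend on $R$, and thus not on $a$. It remains to let $n\to\infty$, then $a\to\infty$, and then $t\to\infty$.
\end{proof}

\subsection{Reduction to finitely many equations}

\begin{lem}\label{lem:finite}
There are finitely many nonnegative real analytic functions $\Phi_1,\ldots,\Phi_r$ on $[0,\infty)$ such that
\begin{equation}\label{eq:finite}
\alpha_i\Phi_i^2+\sum_{j=1}^r\ell_{ij}\Phi_j=\beta_i\zeta,\qquad\theta=\sum_{i=1}^r\beta_i\Phi_i.
\end{equation}
The coefficients are real, $\beta_i\ge0$, and $\ell_{ij}=\ell_{ji}\le0$ for $i\ne j$. If $\beta_i=0$, then $\alpha_i>0$.
\end{lem}

\begin{proof}
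Let $\mathcal{X}$ be the set of the functions $\zeta\mapsto\int\frac\zeta{1+\xi\zeta}\nu(\mathrm{d}\xi)$ on $[0,1]$, where $\nu$ is a probability measure on $[-\frac12,1]$. It is compact in the uniform norm. We equip it with the $L^2[0,1]$ distance, which therefore defines the same topology. By Lemma \ref{lem:apriori}, for any fixed Lipschitz function $\Psi:\mathcal{X}\to[0,1]$ the energy of $x\mapsto\Psi(\Theta_x)$ is bounded in $n$:
\begin{equation}\label{eq:Lipschitz}
\cE(\Psi(\Theta))\le\langle\beta\rangle+\mathrm{Lip}(\Psi)^2\int_0^1\cE(\Theta(\zeta))\,\mathrm{d}\zeta=O(1).
\end{equation}

Push the measures $\beta\,\mathrm{d}x$ and $\alpha_\pm\,\mathrm{d}x$ forward by $x\mapsto\Theta_x$. Along a subsequence they converge weakly to finite measures $\hat\beta$ and $\hat\alpha_\pm$ on $\mathcal{X}$, with $\hat\alpha_-\le K\hat\beta$. We claim that the support of $\hat\beta+\hat\alpha_+$ has fewer than $k$ points. Indeed, for any set $U$,
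\[
\beta(U)+\alpha_+(U)\le\left(\kappa^{1/4}\|m\|_2+\langle\pi\tau^2\rangle^{1/2}\right)\pi(U)^{1/2},
\]
and the factor in parentheses tends to zero by Lemma \ref{lem:quadratic}. Hence the preimage of any neighbourhood of a point of the support has $\pi$-measure tending to infinity. Given $k$ such points, choose Lipschitz functions $\Psi$ with disjoint supports, each equal to one near one of the points. Then (\ref{eq:Lipschitz}) contradicts Lemma \ref{lem:few}.

Denote the points of the support by $\Phi_1,\ldots,\Phi_r$. Put $\beta_i=\hat\beta(\{\Phi_i\})$ and $\alpha_i=(\hat\alpha_+-\hat\alpha_-)(\{\Phi_i\})$. If $\beta_i=0$, then $\hat\alpha_-(\{\Phi_i\})=0$, so $\alpha_i>0$. Since $\kappa/d\to0$, each $\Phi_i$ is represented by a measure $\nu$ on $[0,1]$. Thus it extends to a nonnegative analytic function on $[0,\infty)$.

Let $V_i$ be the set of those $x$ for which $\Theta_x$ is within distance $\delta_n$ of $\Phi_i$, and let $V_0$ be the complement of $V_1\cup\ldots\cup V_r$. If $\delta_n\to0$ slowly enough, then
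\[
\beta(V_i)\to\beta_i,\qquad\alpha(V_i)\to\alpha_i,\qquad\beta(V_0)+|\alpha|(V_0)\to0.
\]
Moreover, $\Theta_x(\zeta)-\Phi_i(\zeta)\to0$ uniformly in $x\in V_i$ and $\zeta\in[0,1]$.

The set $V_0$ may still carry current between the sets $V_i$, so we use harmonic test functions. For $1\le i\le r$ define $\eta_i$ by
\[
\eta_i=\one_{V_i}\ \text{ outside }V_0,\qquad\cL\eta_i=0\ \text{ on }V_0.
\]
For fixed $n$ the row integrals of the nonnegative kernel $c_{xy}/\pi_x$ equal $1-1/g_x'$ and are bounded away from one. Hence $\eta_i$ is given by a convergent Neumann series, and $0\le\eta_i\le1$. It has the least energy among the functions with the same values outside $V_0$. Comparing it with $\Psi(\Theta)$, where $\Psi=1$ near $\Phi_i$ and $\Psi=0$ near the other $\Phi_j$, we get $\cE(\eta_i)=O(1)$. So along a further subsequence
\[
\langle\one_{V_j}\cL\eta_i\rangle=\cE(\eta_i,\eta_j)\to\ell_{ij}=\ell_{ji}.
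\]
The function $\cL\eta_i$ is nonnegative on $V_i$, nonpositive on $V_j$ for $j\ne i$, and zero on $V_0$. Therefore $\ell_{ij}\le0$ for $i\ne j$, and $\langle|\cL\eta_i|\rangle=O(1)$. It follows that
\[
\langle\eta_i\cL\Theta\rangle=\langle\Theta\cL\eta_i\rangle\to\sum_j\ell_{ij}\Phi_j.
\]
For $\zeta\le1$ we have $|\Theta\tilde\Theta-\Theta^2|\le8|\tau|$, so Lemma \ref{lem:quadratic} gives $\langle\eta_i\alpha\Theta\tilde\Theta\rangle\to\alpha_i\Phi_i^2$. Testing (\ref{eq:network}) against $\eta_i$ and using (\ref{eq:Theta-bounds}), we obtain (\ref{eq:finite}) on $[0,1]$. By analyticity it holds on $[0,\infty)$.
\end{proof}

It remains to bring this system to the form (\ref{eq:system}).

\begin{proof}[Proof of Theorem \ref{thm:edge}]
Let $J=\{i\mid\beta_i>0\}$ and consider $\zeta\to\infty$. Since $\theta=O(\sqrt\zeta)$, we have $\Phi_i=O(\sqrt\zeta)$ for $i\in J$. For $i\notin J$ we have $\alpha_i>0$. Hence the largest of the functions $\Phi_i$ with $i\notin J$, denoted by $\Phi$, satisfies $\Phi^2=O(\Phi+\sqrt\zeta)$. Thus $\Phi=O(\zeta^{1/4})$.

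For $i\in J$, equation (\ref{eq:finite}) now gives $\alpha_i\Phi_i^2=\beta_i\zeta+O(\sqrt\zeta)$. So $\alpha_i>0$ and $\Phi_i=a_i\sqrt\zeta+O(1)$, where $a_i=\sqrt{\beta_i/\alpha_i}$. Plugging this back into (\ref{eq:finite}), we find real constants $b_i$ such that
\[
\Phi_i=a_i\sqrt\zeta+b_i+\frac{a_i}{2\beta_i\sqrt\zeta}\sum_{j\notin J}|\ell_{ij}|\Phi_j+O(\zeta^{-1/2}),\qquad i\in J.
\]
Multiply by $\beta_i$, sum over $i\in J$ and compare with (\ref{eq:regular}). We get $A=\sum\beta_ia_i$ and $B=\sum\beta_ib_i$, and we see that $|\ell_{ij}|\Phi_j$ is bounded for all $i\in J$, $j\notin J$. If such a coefficient $\ell_{ij}$ were nonzero, then
\[
\alpha_j\Phi_j^2+\ell_{jj}\Phi_j\ge|\ell_{ij}|\Phi_i\to\infty,
\]
and $\Phi_j$ would be unbounded. Hence all these coefficients vanish, and the equations with $i\in J$ form a closed system.

For $i,j\in J$, $i\ne j$, put
\[
\vartheta_i=\frac{\Phi_i-b_i}{a_i}=\sqrt\zeta+O(\zeta^{-1/2}),\qquad
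p_i=\frac{\beta_ia_i}A,\qquad q_{ij}=\frac{|\ell_{ij}|a_j}{\beta_i}.
\]
Then $\theta=A\sum p_i\vartheta_i+B$ and $p_iq_{ij}=p_jq_{ji}$. Dividing (\ref{eq:finite}) by $\beta_i$, we get
\[
\vartheta_i^2+q_i\vartheta_i-\sum_{j\ne i}q_{ij}\vartheta_j+h_i=\zeta
\]
with some real $q_i$ and $h_i$. The terms of order $\sqrt\zeta$ show that $q_i=\sum_{j\ne i}q_{ij}$.
\end{proof}

\section{Limit laws of correlated matrices}\label{sec:correlated}

\subsection{Commuting values}

\begin{proof}[Proof of Proposition \ref{prp:commute}]
By (\ref{eq:val}), the linear span of the matrices $\val(\Gamma)$ contains $I$ and is closed under products and under $\cS$. It is also closed under adjoints, which correspond to reflecting the tree. By assumption this algebra is commutative, so it is spanned by mutually orthogonal projections $P_a$ with sum $I$. Then
\[
\cS(P_b)=\sum_aS_{ab}\frac{\Tr P_b}N\,P_a,\qquad S_{ab}=\frac{\mathbb{E}\,\Tr P_aWP_bW}{\Tr P_a\,\Tr P_b}.
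\]
The number $S_{ab}=S_{ba}$ is an average of the quantities $\mathbb{E}|e^*Wf|^2$ over some unit vectors $e$ and $f$. These are bounded by the norm of the covariance matrix of the entries of $W$. By (B) and the Schur test, this norm is at most some $C=C(c,l)$.

Consider the step profile with the values $S_{ab}$ on intervals of lengths $\frac1N\Tr P_a$. If $(m_a)$ solves (\ref{eq:QVE}) for this profile, then $M=\sum m_aP_a$ solves (\ref{eq:MDE}). Hence $\frac1N\Tr M$ is the Stieltjes transform of a measure in $\cW_C$. The claim follows from (\ref{eq:global}) and the compactness of $\cW_C$.
\end{proof}

\subsection{Edge limit of the block matrix}

We return to the matrix $H_{\eps,n}$ of Section \ref{subsec:model}. For a $2\times2$ matrix $Z$ let $\cN Z$ be its off-diagonal part, and put $\cP Z=Z-\frac32\eps\cN Z$. The map $\cP$ preserves positive definiteness. In both symmetry classes, the operator $\cS$ of $H_{\eps,n}$ preserves the matrices of the form $(M_1\otimes I_n)\oplus(M_2\otimes I_{4n})$. It acts on them by
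\[
(M_1,M_2)\mapsto\left(4T^{1/2}\cP(M_2)T^{1/2},\ \cP(T^{1/2}M_1T^{1/2})\right).
\]
So the solution of MDE has this form, with $M_1$ and $M_2$ independent of $n$. By (\ref{eq:global}), the limit law $\mu_\eps$ exists and
\begin{equation}\label{eq:mu-eps}
s_{\mu_\eps}=\tfrac1{10}\Tr M_1+\tfrac4{10}\Tr M_2.
\end{equation}
In the variables $U=-T^{1/2}M_1T^{1/2}$ and $V=-M_2$ the equation reads
\begin{equation}\label{eq:UV}
U^{-1}=zT^{-1}-4\cP V,\qquad V^{-1}=z-\cP U.
\end{equation}

By the Marchenko--Pastur law, the limiting singular value distribution of $X_1$ and of $X_2$ is supported on $[1,3]$. The eigenvalues of $T$ are $(1\pm\sqrt2\eps^2)^{-1}$. Hence, by the min-max principle,
\begin{equation}\label{eq:support}
\mathrm{supp}\,\mu_\eps\subset\{0\}\cup\{t\mid0.9\le|t|\le3+3\eps^2\}.
\end{equation}

Recall the function $Q$ from (\ref{eq:Q}). For large $|\zeta|$ let $\omega(\zeta)$ be the solution of $Q(\omega)=\zeta$ with $\omega\sim\sqrt\zeta$. It is a convergent Laurent series in $\zeta^{-1/2}$, and
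\begin{equation}\label{eq:omega}
\omega(\zeta)=\sqrt\zeta+O(|\zeta|^{-3/2}).
\end{equation}

\begin{lem}\label{lem:block}
The function $\omega$ extends analytically to $\mathbb{C}\setminus(-\infty,4]$. Locally uniformly on this domain,
\begin{equation}\label{eq:block}
\frac5{2\eps}\left(s_{\mu_\eps}\left(3+\tfrac34\eps^2\zeta\right)+\frac35\right)\to\omega(\zeta)\quad\text{as }\eps\to0.
\end{equation}
\end{lem}

\begin{proof}
Put $z=3+\frac34\eps^2\zeta$ and $U=I-\eps Z$, and define $V$ by the second equation in (\ref{eq:UV}). For bounded $Z$ and $\zeta$,
\[
4V=2-\eps Z+\eps^2\left(\tfrac12Z^2+\tfrac32\cN Z-\tfrac34\zeta\right)+O(\eps^3).
\]
It follows that
\begin{equation}\label{eq:expansion}
\frac2{3\eps^2}\left(U^{-1}+4\cP V-zT^{-1}\right)=Z^2+2\cN Z+2(\sigma_1+\sigma_3)-\zeta+O(\eps),
\end{equation}
and the LHS is analytic in $(Z,\zeta,\eps)$ near $\eps=0$. Consider
\[
Z_0=\omega-\frac{\sigma_3}\omega-\frac{\sigma_1}{\omega+1},\qquad\omega=\omega(\zeta).
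\]
Since $\sigma_1\sigma_3+\sigma_3\sigma_1=0$, we have
\[
Z_0^2=Q(\omega)-2\sigma_3-\frac{2\omega}{\omega+1}\sigma_1,\qquad2\cN Z_0=-\frac2{\omega+1}\sigma_1.
\]
Thus $Z_0$ is a zero of (\ref{eq:expansion}) at $\eps=0$.

Let $\zeta$ lie in a small disc centered high on the imaginary axis. Then $Z_0$ is close to $\sqrt\zeta\,I$. Hence $\mathrm{Im}\,Z_0>0$, and the derivative $\Xi\mapsto Z_0\Xi+\Xi Z_0+2\cN\Xi$ is invertible. By the implicit function theorem, (\ref{eq:UV}) has a solution with $Z=Z_0+O(\eps)$. For small $\eps$ it satisfies $\mathrm{Im}\,U<0$, and hence $\mathrm{Im}\,V<0$. By uniqueness \cite{HRS}, it is the solution of MDE with positive imaginary part. Since $\Tr Z_0=2\omega$, formula (\ref{eq:mu-eps}) gives $s_{\mu_\eps}(z)=-\frac35+\frac25\eps\omega+O(\eps^2)$. This proves (\ref{eq:block}) on the disc.

By (\ref{eq:support}), the functions on the LHS of (\ref{eq:block}) are analytic on $\mathbb{C}\setminus(-\infty,4]$, real on $(4,\infty)$, and map $\mathbb{H}$ to itself. By the Nevanlinna representation, such a family is locally bounded on this domain once it is bounded at one point of $\mathbb{H}$. Vitali's theorem completes the proof.
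\end{proof}

\subsection{An algebraic obstruction}

\begin{lem}\label{lem:obstruction}
Let $(p_i)$ be a finite probability vector with positive entries, $q_{ij}\ge0$ and $h_i\in\mathbb{R}$. There are no functions $\vartheta_i(\omega)=\omega+o(1)$, analytic for large $\omega>0$, such that
\begin{equation}\label{eq:obstruction}
\vartheta_i^2+\sum_{j\ne i}q_{ij}(\vartheta_i-\vartheta_j)+h_i=Q(\omega),\qquad\sum_ip_i\vartheta_i=\omega.
\end{equation}
\end{lem}

\begin{proof}
Suppose that such functions exist. We first show that they are rational. By (\ref{eq:obstruction}), the algebra they generate over $\mathbb{C}(\omega)$ is spanned by the square-free monomials in the $\vartheta_i$. Hence they are algebraic. Let $\Sigma$ be the compact Riemann surface of the field generated by $\omega$ and all the $\vartheta_i$.

Suppose that at some point of $\Sigma$ the largest order of a pole of the $\vartheta_i$ is $j_0>0$. The equation for an index attaining this order shows that $Q(\omega)$ has a pole of order $2j_0$. Then all the equations give
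\begin{equation}\label{eq:poles}
\vartheta_i^2/Q(\omega)\to1\quad\text{at this point, for every }i.
\end{equation}
Conversely, if $Q(\omega)$ has a pole, then some $\vartheta_i$ has one. So each $\vartheta_i$ has its poles exactly at the poles of $Q(\omega)$, and (\ref{eq:poles}) holds there.

Consider any point of $\Sigma$ where $\omega=\infty$. By (\ref{eq:poles}), each ratio $y_i=\vartheta_i/\omega$ tends to $1$ or to $-1$. Since $\sum p_iy_i=1$ and all $p_i$ are positive, all these limits equal $1$. The ratios satisfy
\[
y_i^2+\omega^{-1}\sum_{j\ne i}q_{ij}(y_i-y_j)=\omega^{-2}(Q(\omega)-h_i).
\]
By the implicit function theorem, for large $|\omega|$ this system has only one solution near $(1,\ldots,1)$. Hence all points of $\Sigma$ above a given large $\omega$ have the same values of all the generators of the field. Therefore $\omega$ has degree one on $\Sigma$, i.e.\ the $\vartheta_i$ are rational functions of $\omega$.

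Now (\ref{eq:poles}) and the behaviour at infinity give
\[
\vartheta_i=\omega+\frac{e_i}\omega+\frac{f_i}{\omega+1},\qquad e_i,f_i\in\{-1,1\}.
\]
The function $Q$ has zero residue at $\omega=0$. Taking this residue in (\ref{eq:obstruction}), we get $2e_if_i+\sum_{j\ne i}q_{ij}(e_i-e_j)=0$. Multiplying by $e_i$, we obtain
\[
2f_i=-\sum_{j\ne i}q_{ij}(1-e_ie_j)\le0.
\]
Thus $f_i=-1$ for every $i$. But $\sum p_i\vartheta_i=\omega$ has no pole at $-1$, so $\sum p_if_i=0$. This is a contradiction.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:local} and \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Suppose the claim is false. Then there are $\eps_n\to0$ and $\rho_n\in\cW_C$ which coincide with $p\,\mu_{\eps_n,\lambda}$ on $(3\lambda-d,3\lambda+d)$. Put
\[
\kappa_n=\tfrac34\lambda\eps_n^2,\qquad E_n=3\lambda+5\kappa_n,\qquad d'=\min\{d/2,\lambda\}.
\]
By (\ref{eq:support}), for large $n$ the measure $\rho_n$ vanishes on $(E_n-\kappa_n,E_n+d')$. The signed measure $\rho_n-p\,\mu_{\eps_n,\lambda}$ has bounded total variation and is supported at distance at least $d$ from $3\lambda$. So its contribution to $\theta_n$ is $O(\sqrt{\kappa_n})$, locally uniformly in $\zeta$. By Lemma \ref{lem:block}, the measures $\rho_n$ have the edge limit
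\[
\theta(\zeta)=A\left(\omega(\zeta+5)-\omega(5)\right),\qquad A=\frac{4p}{5\sqrt3\,\lambda^{3/2}}.
\]
It is regular by (\ref{eq:omega}). Theorem \ref{thm:edge} now gives a solution of (\ref{eq:system}) with $\sum p_i\vartheta_i(\zeta)=\omega(\zeta+5)$. We substitute $\zeta=Q(\omega)-5$ and absorb the constant into $h_i$. This yields a solution of (\ref{eq:obstruction}), in contradiction with Lemma \ref{lem:obstruction}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $j\ge1$ put $\lambda_j=4^{-j}$ and choose any
\[
0<\eps_j<\eps_0\left(j,\,2^{-j},\,\lambda_j,\,\lambda_j/2\right).
\]
Given $N$, let $n_j=\lfloor2^{-j}N/10\rfloor$. Define $H$ as the direct sum of independent matrices $\lambda_jH_{\eps_j,n_j}$ over all $j$ with $n_j\ge1$, completed by zero rows and columns to the size $N\times N$.

The summands have even sizes, so the $2\times2$ blocks of $H$ are independent up to symmetry. If $n_j\ge1$, then $n_j\ge2^{-j}N/20$. Since $\|T\|\le1.1$, the entries of $W=\sqrt NH$ in the $j$-th summand have variance at most
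\[
1.1\,\lambda_j^2N/n_j\le22\cdot8^{-j}\le3.
\]

The $j$-th summand contains a fraction $2^{-j}+o(1)$ of the eigenvalues, and these fractions add up to one. Hence $\mathbb{E}L^{(N)}$ converges weakly to
\[
\mu=\sum_{j\ge1}2^{-j}\mu_{\eps_j,\lambda_j}.
\]
For a Lipschitz function $f$, the integral $\int f\,\mathrm{d}L^{(N)}$ is an $O(1/N)$-Lipschitz function of the underlying independent standard Gaussian variables. So Gaussian concentration and the Borel--Cantelli lemma give almost sure convergence.

By (\ref{eq:support}), the positive part of the support of the $j$-th term lies in $[0.9\lambda_j,3.2\lambda_j]$. Therefore $\mu$ is compactly supported and coincides with $2^{-j}\mu_{\eps_j,\lambda_j}$ on the interval $I_j=(2.5\lambda_j,3.5\lambda_j)$. Suppose that $\rho\in\cW_C$ coincides with $\mu$ on a neighbourhood of zero. Take $j\ge C$ so large that $I_j$ lies in this neighbourhood. Then $\rho\in\cW_j$ coincides with $2^{-j}\mu_{\eps_j,\lambda_j}$ on $I_j$. This contradicts the choice of $\eps_j$.
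\end{proof}

\end{document}
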